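# Distilling Low-Rank Teachers from Top-p Probabilities Alone: An Algorithm and a Cryptographic Threshold for Fixed Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models place most of their probability on a few tokens, and many distillation methods keep only those tokens. Restricting a teacher to its top-$p$ tokens is known to cost a bounded amount of value. We ask whether the restricted teacher can be learned efficiently.

Let the teacher have rank $S$, as every $S$-state hidden Markov model does. Let $T$ be the sequence length, $V$ the vocabulary size, and $\kappa\le T\log(1/p)$ a bound on the log-mass truncated along a sequence. For $p\ge1/2$, we learn the teacher's top-$p$ policy to total variation error $\epsilon$ in time $\mathrm{poly}(S,T,V,e^{V\kappa},1/\epsilon)$, using only top-$p$ queries at chosen prefixes. If untruncated teacher samples are also available, $e^{V\kappa}$ improves to $e^{\kappa}$. The guarantee holds under the teacher's mask and, given a margin condition, under the student's own top-$p$ decoding.

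Conversely, if local pseudorandom generators with polynomial stretch exist, no polynomial-time algorithm handles superlogarithmic $\kappa$, even with three tokens. For each fixed vocabulary of at least three tokens, the threshold is therefore at logarithmic $\kappa$. Our main tool is an adversarial imitation algorithm that needs no expert samples, only samples from a distribution that dominates the expert.

## 1 Introduction

Distillation compresses a teacher model into a student (Hinton et al., 2015). For language models it is a form of imitation learning in which the expert's probabilities can be inspected. Usually only the largest probabilities are used, because the rest are expensive to store or are withheld by an API.

Yu, Li and Zhang (2025) turn this practice into a framework for temporal difference (TD) imitation. They restrict the actions at each state to the teacher's top-$p$ set, or nucleus (Holtzman et al., 2020), and obtain a smaller decision process $\mathcal M_p$. They prove that the teacher, renormalized on its nucleus, loses at most $\kappa(p)=\frac{\gamma}{1-\gamma}\log\frac1p$ in soft value, where $\gamma$ is the discount factor. So $\mathcal M_p$ contains a good policy. Whether a student can find it efficiently is a separate question.

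Existing end-to-end guarantees use the whole next-token distribution. Hidden Markov models (HMMs) encode noisy parities, so they are believed hard to learn from samples (Mossel and Roch, 2005). They, and all low-rank models, become learnable with exact conditional probabilities (Kakade et al., 2023) or untruncated conditional samples (Liu and Moitra, 2024). Models of low logit rank are learnable from full logits (Golowich et al., 2025). Substituting top-$p$ samples in the Liu–Moitra algorithm is justified by a coupling only when the total truncated mass is inverse-polynomially small. For truncated access, Nie et al. (2026) describe what one query leaves undetermined, and leave adaptive use of many queries open.

This leads to our question: **how much of a teacher can be truncated before efficient distillation becomes impossible?**

We answer it for low-rank teachers over a fixed vocabulary of at least three tokens. The deciding quantity is $\kappa$, the finite-horizon counterpart of $\kappa(p)$. For problems of size $\mathrm{poly}(n)$, top-$p$ queries alone suffice in polynomial time when $\kappa=O(\log n)$ (Theorem 2). Here the student is decoded with the teacher's mask, or with its own mask under a margin condition. In this range the visible sequences may carry only an inverse-polynomial fraction of the teacher's probability. Assuming local pseudorandom generators, polynomial time is impossible when $\kappa=\omega(\log n)$ (Theorem 4).

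The difficulty is that truncation destroys low rank. The distribution we can sample lacks the structure, and the distribution that has it cannot be sampled. We resolve this with a version of adversarial imitation (Ho and Ermon, 2016) that never samples the expert (Theorem 1). It keeps one estimate of the expert for each cut of the sequence and trains the estimates to agree.

## 2 Preliminaries

**MDP notations.** The vocabulary is $\mathcal V$, with $V=|\mathcal V|$. A state is a string of fewer than $T$ tokens, and an action appends a token. We identify a policy with the law it induces on $\mathcal V^T$. The teacher is $\pi^\star$ and its law is $P$. A prompt, if there is one, is fixed. We write $\mathrm{TV}$ for total variation distance and $y_+,y_-$ for positive and negative parts.

**Top-$p$ projection.** Fix $p\in[1/2,1)$. The nucleus $\mathcal A(s)$ is the smallest set of most probable tokens whose mass $m(s)=\pi^\star(\mathcal A(s)\mid s)$ is at least $p$. Ties are broken by a fixed rule, and the other tokens form the tail. As in Yu et al., $\mathrm{proj}_p\pi$ is $\pi$ renormalized on $\mathcal A(s)$ at every state. Our target is $P_p=\mathrm{proj}_p\pi^\star$, the policy of their Proposition 2 and the output of nucleus sampling.

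**Truncated mass.** The learner knows a number $\kappa$ such that
$$\sum_{t=1}^{T}\log\frac1{m(x_{<t})}\le\kappa\qquad\text{whenever }P(x)>0 .$$
It also knows $D\ge1$ such that every tail token at $s$ has probability at most $D(1-m(s))/V$. The choices $\kappa=T\log(1/p)$ and $D=V$ are always valid. Flat tails permit a smaller $D$.

**Rank.** A law $P$ has rank at most $S$ if, for every $t$, the matrix $(P(uv))_{u\in\mathcal V^t,\,v\in\mathcal V^{T-t}}$ has rank at most $S$. This includes all HMMs with $S$ states, even with time-dependent transitions.

**Queries and students.** A *top-$p$ query* at any state $s$ returns $\mathcal A(s)$ and the probabilities $\pi^\star(a\mid s)$ for $a\in\mathcal A(s)$. A *student* is a program that computes next-token probabilities without any oracle. Its size and running time obey the same bound as the learner's running time. It need not be an HMM.

## 3 Method

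### 3.1 Imitation Without Expert Samples

Consider the following game. The learner can sample a proposal distribution $\beta$ on $\mathcal V^T$. It proposes students $\pi_1,\pi_2,\dots$. After each proposal, an adversary chooses a discriminator $f_i:\mathcal V^T\to[-1,1]$, which the learner may evaluate as a black box.

**Theorem 1 (imitation under coverage).** *There is a learner that, given $S$, $C$ and $\epsilon\in(0,1)$, runs in time $\mathrm{poly}(S,T,V,C,1/\epsilon)$ and has the following property. For every law $P$ of rank at most $S$ with $P\le C\beta$ pointwise, with probability at least $1-\epsilon$ some proposal satisfies*
$$\mathbb E_P f_i-\mathbb E_{\pi_i}f_i<\epsilon .$$

**Remark on Theorem 1.** Boosting can fool discriminators by building them into the generator (Trevisan et al., 2009). That is not distillation when the discriminators call the teacher. Our students call neither the discriminators nor $\beta$. No structure is assumed on either.

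### 3.2 Distillation in $\mathcal M_p$

A student used without the teacher must find the nucleus itself. This is unstable near ties, so we count the states where near-ties occur.

**Definition 1 (margin).** Let $\underline\pi(s)$ be the smallest teacher probability in $\mathcal A(s)$. The state $s$ has *margin* $\Delta$ if every tail token has probability at most $\underline\pi(s)-\Delta$ and
$$m(s)-\underline\pi(s)+\Delta\le p\le m(s)-\Delta .$$
Let $b_\Delta$ be the expected number of states without margin $\Delta$ on a sequence drawn from $P_p$.

**Theorem 2 (distillation from the nucleus).** *Let the teacher have rank at most $S$. Each of the following can be achieved with probability at least $1-\epsilon$, using only top-$p$ queries.*

1. *In time $\mathrm{poly}(S,T,V,e^{D\kappa},1/\epsilon)$, find a student $\pi$ with $\mathrm{TV}(\mathrm{proj}_p\pi,P_p)\le\epsilon$.*
2. *Given $\Delta\in(0,1]$, in time $\mathrm{poly}(S,T,V,e^{D\kappa},1/\epsilon,1/\Delta)$, find a student whose own top-$p$ decoding is within total variation $3b_\Delta+\epsilon$ of $P_p$.*

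*If independent samples from $P$ are also available, $e^{D\kappa}$ can be replaced by $e^{\kappa}$ in both parts.*

Theorem 1 also gives a guarantee with no assumption on the teacher.

**Corollary 3 (arbitrary teachers).** *For any teacher, let $\mathrm{opt}$ be the least value of $\mathrm{TV}(P',P_p)$ over laws $P'\le CP_p$ of rank at most $S$, or $1$ if there is no such law. Top-$p$ queries and time $\mathrm{poly}(S,T,V,C,1/\epsilon)$ suffice to find, with probability at least $1-\epsilon$, a student with $\mathrm{TV}(\pi,P_p)\le\mathrm{opt}+\epsilon$.*

### 3.3 Impact of $p$

The lower bound uses a standard cryptographic assumption (see Jain et al., 2021).

**Assumption 1 (local generator).** For some constant $k\ge2$ there are maps $G:\{0,1\}^n\to\{0,1\}^{n^2}$, each output bit depending on at most $k$ input bits, whose output on a uniform input is indistinguishable from uniform by polynomial-size circuits.

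Any local generator of stretch $n^{1+\Omega(1)}$ gives one of stretch $n^2$ by composition.

**Theorem 4 (hardness).** *Under Assumption 1, for every integer $c\ge1$ there is a constant $c'$ such that the following holds for any rational $p=p(n)\in[3/4,1-1/n]$ of polynomial bit length. Consider HMM teachers with three tokens, at most $n^3$ states, $T\le n^2$ and*
$$T\log(1/p)\le c'\log n .$$
*No learner running in time $n^c$ produces, for all large $n$ and all such teachers, with probability at least $0.9$, a sampler within total variation $0.05$ of $P_p$.*

*This holds even if the learner also receives samples from $P$, the student is given the sets $\mathcal A(s)$, and $b_\Delta=0$ for $\Delta=(1-p)/4$.*

Together, Theorems 2 and 4 locate the threshold. **For HMM teachers over a fixed vocabulary of at least three tokens, and under Assumption 1, distillation in $\mathcal M_p$ takes polynomial time for $\kappa=O(\log n)$ and does not for $\kappa=\omega(\log n)$.**

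The hard teachers repeat their input, as in Pitt and Warmuth (1990), and make malformed queries useless, as in Angluin and Kharitonov (1995). Daniely and Vardi (2021) used local generators for other learning problems. The additional step here is to make truncation itself generate the hard inputs, by moving the HMM's posterior through a prescribed list of components.

## 4 Implementation

We describe the learner of Theorem 1. Let $n\ge\max\{S,T,V,C,1/\epsilon\}$ exceed a sufficiently large absolute constant, and set
$$\delta=n^{-4},\quad L=n^{24},\quad \zeta=n^{-28},\quad B=n^{346},\quad \tau=n^{-400},\quad \eta=\tau n^{-3},\quad N=n^8\tau^{-2}.$$
We have not tried to optimize these exponents.

**Critics and kernels.** For $0\le t\le T$, let $\mu_t$ and $\nu_t$ be the laws of $x_{\le t}$ and $x_{>t}$ under $\beta$. For functions on $\mathcal V^T$, put
$$\langle A,h\rangle_t=\mathbb E_{u\sim\mu_t,\,v\sim\nu_t}[A(uv)h(uv)],$$
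with $u$ and $v$ independent. The learner keeps a *critic* $\Gamma_t:\mathcal V^T\to\mathbb R$ for each cut. In each round it draws independent $u_j\sim\mu_t$ and $v_j,v_j'\sim\nu_t$ for $j\le J$, and defines
$$K_t(uv)=\frac1J\sum_j\Gamma_t(uv_j)\,\Gamma_t(u_jv_j)\,\Gamma_t(u_jv),$$
$$z_t(u)=J^{-1/2}\big(K_t(uv_j')\big)_{j\le J},\qquad e_t(u)=\frac{z_t(u)}{\max\{1,\|z_t(u)\|\}} .$$
The number $\langle K_t,h\rangle_t$ is cut $t$'s estimate of $\mathbb E_Ph$. The cubic formula is a sampled gradient of the fourth power of the Schatten 4-norm, so the updates below are a matrix form of the $p$-norm algorithm (Grove et al., 2001).

**States.** A student state at cut $t$ is a vector $\theta\in\mathbb R^J$ with $\|\theta\|\le B$. It weights prefixes by $g_\theta(u)=\delta+\theta^\top e_t(u)$, in the manner of an instrumental variable (Hefny et al., 2015). With $\hat{\mathbb E}$ an average over $J$ fresh draws $x\sim\beta$, define
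$$w_\theta(v)=\hat{\mathbb E}\big[\theta^\top e_t(x_{\le t})\,K_t(x_{\le t}v)\big],\qquad \bar w_\theta=\max\{w_\theta,\zeta\},$$
$$\tilde w_{\theta,a}(v)=\hat{\mathbb E}\big[g_\theta(x_{\le t})\,\mathbf 1\{x_{t+1}=a\}\,K_{t+1}(x_{\le t+1}v)\big].$$
The function $w_\theta$ is the density that the state predicts for the future. The states for which it is nearly a probability density form the convex set
$$\Theta_t(\rho)=\{\theta:\ \|\theta\|\le B,\ \ \mathbb E_{\nu_t}(w_\theta)_-\le\rho,\ \ |\mathbb E_{\nu_t}w_\theta-1|\le\rho\}.$$

**The student.** The initial state is $e_0/\|e_0\|^2$, for which $w_\theta=K_0$. At a prefix $u$ of length $t$ with state $\theta(u)$, put
$$q_a=\max\{\tilde w_{\theta(u),a},\zeta\},\qquad c_a=\mathbb E_{\nu_{t+1}}q_a,\qquad \pi(a\mid u)=\frac{c_a}{\sum_{a'}c_{a'}} .$$
Let $\varphi$ be a convex function with $\varphi'(y)=\log\max\{y,\zeta\}$. The next state $\theta(ua)$ approximately solves
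$$\min_{\theta\in\Theta_{t+1}(2\zeta)}\ \mathbb E_{\nu_{t+1}}\big[\varphi(w_\theta)-w_\theta\log(q_a/c_a)\big]. \tag{1}$$
The student computes $c_a$, the objective and the constraints as averages over a stored sample of suffixes. It solves (1) by the ellipsoid method, and sets $\theta(ua)=0$ if it finds no feasible point. On the stored suffixes, $w_\theta$ and $\tilde w_{\theta,a}$ are affine in $\theta$, so the student only has to keep their coefficients. Stabilizing a sampler by a relative entropy projection is an idea of Liu and Moitra (2024).

The effect of the projection is recorded by
$$R_t(uav)=\frac{c_a\,\bar w_{\theta(ua)}(v)}{q_a(v)} .$$
All three factors lie in $[\zeta,n^{O(1)}]$. We fix a bound $\Lambda=O(\log n)$ on $|\log R_t|$, with $\Lambda\geq1$.

**Algorithm 1 (TD imitation across cuts).** Start with all $\Gamma_t=0$. Run $N$ rounds. Each round ends at its first update.

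1. Build the kernels. For each $t$, check $|\langle K_t,1\rangle_t-1|\le\tau$ and $\langle (K_t)_-,1\rangle_t\le\tau$. If the first check fails, add $\eta$ to $\Gamma_t$ when the mass is too small and $-\eta$ when it is too large. If the second fails, add $\eta\mathbf 1\{K_t<0\}$.
2. Propose the student $\pi$ and receive $f$. Define
$$F_T=1+\epsilon f/4,\qquad F_t=\min\{L,\ R_tF_{t+1}\}.$$
3. For each of the following tests $h$ and cuts $(t,t')$, check $|\langle K_t,h\rangle_t-\langle K_{t'},h\rangle_{t'}|\le\tau$. On failure, add $\eta h$ to the critic with the smaller estimate and subtract it from the other. For every $t<T$ the tests are:
   - (a) $h=\Lambda^{-1}\log R_t$, at cuts $(0,t+1)$.
   - (b) $h=\mathbf 1\{F_t=L\}$, at cuts $(0,t)$.
   - (c) $h(x)=g_{\theta(u)}(x_{\le t})\chi(x_{>t})/(2B)$, at cuts $(t,t+1)$. Here $\chi$ is either $F_t(u\,\cdot)/L$ or the function $av\mapsto\mathbf 1\{\tilde w_{\theta(u),a}(v)>0\}$. For each $j\le t$, use $\tau^{-2}$ prefixes $u$, each drawn from $\mu_j$ and extended by $\pi$ to length $t$.
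4. If every check passes, add $\eta f$ to $\Gamma_0$.

**Further implementation details.** Every update is $\eta$ times a function bounded by one, so $|\Gamma_t|\le\eta N$. Hence all sampled summands are bounded by a power of $n$ that does not depend on $J$. Apply Hoeffding's inequality, in its Euclidean vector form for $w$ and $\tilde w$, and take a union bound over strings. For a suitable $J=\mathrm{poly}(n)$, the quantities $K_t(uv)$, $z_t(u)^\top z_t(u')$, $w_\theta(v)$ and $\tilde w_{\theta,a}(v)$ are then uniformly within any prescribed inverse polynomial of their expectations over the samples that define them.

The student's integrands are bounded and Lipschitz, with polynomial constants, in $O(J)$ bounded parameters. A net argument therefore gives the same uniform accuracy for a stored sample of polynomial size. We call these errors *negligible*. Rounding errors are absorbed in the same way.

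Each check estimates its left side to accuracy $\tau/4$ from fresh samples, and fails if the estimate exceeds $3\tau/4$. So a passed check is true, and a failed check has left side at least $\tau/2$. If step 3 passes, then under each prefix distribution in (c), both inequalities hold except with probability $\tau$ over $u$. All these statements hold in all rounds with probability at least $1-1/n$, and the proofs assume this event.

## 5 Conclusion

For low-rank teachers, the quantity that bounds the value lost by top-$p$ truncation also controls the cost of distillation. Over a fixed vocabulary, the nucleus alone supports polynomial-time distillation up to logarithmic truncated mass. Under Assumption 1 this range cannot be extended.

The polynomial is far too large for practical use, and the student solves a convex program at each token. We have not determined the best constant in the exponent $O(\kappa)$. We also do not know whether the factor $D$ is necessary when the vocabulary is large and no teacher samples are available.

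# Technical Appendix

## A Omitted Proofs

### A.1 Theorem 1

View $\Gamma_t(uv)$ as an integral operator between $L^2(\mu_t)$ and $L^2(\nu_t)$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Write $\|\Gamma_t\|_4^4=\sum_i\sigma_i^4$. The expectation of $K_t$ is $K_t^\circ=\Gamma_t\Gamma_t^*\Gamma_t$, whose singular values are $\sigma_i^3$.

Lemmas 1–3 concern a round in which step 1 has passed and $\|\Gamma_t\|_4\le2n$ for every $t$. Then
$$\langle K_t,K_t\rangle_t\le n^8,\qquad \mathbb E_{\mu_t}\|z_t\|^2\le n^8. \tag{2}$$
The mass check gives $\|e_0\|\ge1/2$, so the initial state is well defined and lies in $\Theta_0(\zeta)$. Unlabelled expectations over suffixes use the appropriate $\nu_t$.

**Lemma 1 (projection).** *Every student state satisfies $\mathbb E(\bar w_\theta-w_\theta)\le4\zeta$ and $\mathbb E\bar w_\theta\le1+7\zeta$. For every $ua$ of length $t+1$ and every $\theta^\circ\in\Theta_{t+1}(\zeta)$,*
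$$\mathbb E_v\big[w_{\theta^\circ}(v)\log R_t(uav)\big]\ge-O(\Lambda\zeta).$$

*Proof.* Each state is zero or lies in $\Theta(3\zeta)$. This gives the first claim.

For the second, $\theta^\circ$ satisfies the sampled sign and mass constraints of (1) with slack $\zeta/2$. So the feasible set contains a ball of inverse-polynomial radius, and the ellipsoid method returns a near-minimizer $\theta'=\theta(ua)$. Since $\varphi'$ is $1/\zeta$-Lipschitz, the objective has polynomially bounded curvature along the segment from $\theta'$ to $\theta^\circ$. Solving (1) to inverse-polynomial accuracy therefore makes the derivative along this segment at least $-\zeta/2$. Passing from the stored sample to $\nu_{t+1}$ gives
$$\mathbb E[(w_{\theta^\circ}-w_{\theta'})\log R_t]\ge-\zeta .$$
Replacing $w_{\theta'}$ by $\bar w_{\theta'}$ costs at most $4\Lambda\zeta$. Finally, $y\log(y/y')\ge y-y'$ gives
$$\mathbb E[\bar w_{\theta'}\log R_t]\ge\mathbb E\bar w_{\theta'}-\mathbb Eq_a/c_a\ge-4\zeta .\qquad\square$$

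**Lemma 2 (projection loses little likelihood).** $\langle K_{t+1},\log R_t\rangle_{t+1}\ge-O(\Lambda\delta)$.

*Proof.* We show that most rows of $K_{t+1}$ are close to multiples of densities to which Lemma 1 applies. Drop the index $t+1$.

The kernel $z(u)^\top z(u')$ is uniformly within negligible error of $\mathbb E_vK^\circ(uv)K^\circ(u'v)$, which has eigenvalues $\sigma_i^6$. So the two traces are negligibly close, and by Weyl's inequality so are the corresponding eigenvalues. Put $r=n^{220}$. Since $\sigma_i^4\le(2n)^4/i$, we have $\sum_{i>r}\sigma_i^6\le(2n)^6/\sqrt r$. Hence the eigenvalues of $\mathbb Ezz^\top$ after the first $r$ sum to at most $n^8/\sqrt r$.

Let $\Sigma=\mathbb E[ze^\top]$, with eigenvalues $s_i$. It satisfies $0\preceq\Sigma\preceq\mathbb Ezz^\top$. Put $\lambda=r^{-3/2}=n^{-330}$ and $\theta_u=(\Sigma+\lambda I)^{-1}z(u)$. Then
$$\mathbb E_u\frac{\|z(u)-\Sigma\theta_u\|^2}{\max\{1,\|z(u)\|\}}=\sum_i\frac{\lambda^2s_i}{(s_i+\lambda)^2}\le r\lambda+\frac{n^8}{\sqrt r}\le2n^{-102}.$$
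By Cauchy–Schwarz and (2), $\mathbb E_u\|z(u)-\Sigma\theta_u\|\le2n^{-49}$.

The vector $\Sigma\theta_u-z(u)$ is a linear combination of the vectors $z(u')$, with total coefficient weight at most $1+\|K\|_\infty/\lambda$. Up to negligible error, $w_{\theta_u}-K(u\,\cdot)$ is the same combination of the rows $K(u'\,\cdot)$. The two families have negligibly different Gram matrices. Together with the sign check, this shows that
$$\varrho(u)=\mathbb E_v|w_{\theta_u}(v)-K(uv)|+\mathbb E_vK(uv)_-$$
has mean at most $n^{-48}$.

Let $M(u)=\mathbb E_vK(uv)$. Call $u$ *regular* if $M(u)\ge\delta$, $\|z(u)\|\le n^{12}$ and $\varrho(u)\le\zeta\delta$. For regular $u$ we have $\|\theta_u\|/M(u)\le n^{12}/(\lambda\delta)=B$, and hence $\theta_u/M(u)\in\Theta(\zeta)$. Also $\mathbb EM_+\le2$. By Lemma 1, regular rows contribute at least $-O(\Lambda\zeta)$.

By Markov's inequality, the second and third regularity conditions each fail with probability at most $n^{-16}$. By (2) and the sign check, the integral of $|K|$ over irregular rows is therefore at most
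$$\delta+2\tau+n^4\sqrt{2n^{-16}}=O(\delta).$$
These rows contribute at least $-O(\Lambda\delta)$. $\square$

**Lemma 3 (consistent kernels are imitated).** *If step 3 passes, then $\langle K_0,f\rangle_0\le\mathbb E_\pi f+\epsilon/2$.*

*Proof.* Let $k_t(v)=\mathbb E_{u\sim\mu_t}K_t(uv)$ and $k_t^+(v)=\mathbb E_{u\sim\mu_t}K_t(uv)_+$. Step 1 gives $\mathbb E(k_t^+-k_t)\le\tau$ and $\mathbb Ek_t^+\le1+2\tau$. Up to negligible error, the definitions give
$$\langle K_t,g_\theta\chi\rangle_t=\mathbb E[(w_\theta+\delta k_t)\chi],\qquad \langle K_{t+1},g_\theta\chi\rangle_{t+1}=\sum_a\mathbb E[\tilde w_{\theta,a}\,\chi(a\,\cdot)]. \tag{3}$$
Call $u$ *good* if both inequalities in 3(c) hold at $u$. For good $u$ and either choice of $\chi$, the two quantities in (3) differ by $O(B\tau)$, and $LB\tau\le\delta$.

*A backward recursion.* At a good $u$, the second choice of $\chi$ and Lemma 1 give
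$$\sum_ac_a\le\sum_a\mathbb E(\tilde w_{\theta(u),a})_++2V\zeta\le1+O(\delta). \tag{4}$$
Define
$$Y_t(u)=\mathbb E_v\big[(\bar w_{\theta(u)}+\delta k_t^+)(v)\,F_t(uv)\big]\in[0,2L].$$
At a good $u$,
$$\begin{aligned}
Y_t(u)&\le\mathbb E[(w_{\theta(u)}+\delta k_t)F_t(u\,\cdot)]+O(\delta)\\
&\le\sum_a\mathbb E[\tilde w_{\theta(u),a}F_t(ua\,\cdot)]+O(\delta)\\
&\le\sum_ac_a\,\mathbb E[\bar w_{\theta(ua)}F_{t+1}(ua\,\cdot)]+O(\delta)\\
&\le(1+O(\delta))\sum_a\pi(a\mid u)Y_{t+1}(ua)+O(\delta).
\end{aligned}$$
The first line uses Lemma 1 and $L\zeta=\delta$. The second uses the first choice of $\chi$. The third uses $\tilde w_{\theta(u),a}\le q_a$ and $0\le F_t\le R_tF_{t+1}$. The fourth uses (4).

At the last cut, $Y_T\le(1+O(\delta))F_T$. A sequence started from $\mu_t$ and continued by $\pi$ meets a prefix that is not good with probability at most $T\tau$. Unrolling the recursion and using $F_T\le5/4$ gives
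$$Y_0\le\mathbb E_\pi F_T+O(T\delta),\qquad \mathbb E_{u\sim\mu_t}Y_t(u)\le2 . \tag{5}$$
The initial state has $w_\theta=K_0$, so $\langle K_0,F_0\rangle_0\le Y_0$.

*Clipping is rare.* By (5), $\mathbb E_{\mu_t\times\nu_t}[k_t^+F_t]\le2/\delta$. So the event $\{F_t=L,\ k_t^+>\delta\}$ has product measure at most $2/(\delta^2L)=2n^{-16}$. Suffixes with $k_t^+\le\delta$ carry at most $\delta$ of the mass of $(K_t)_+$. By Cauchy–Schwarz and (2),
$$\langle K_t,\mathbf 1\{F_t=L\}\rangle_t\le\delta+n^4\sqrt{2n^{-16}}=O(\delta). \tag{6}$$

*Combining the bounds.* Since $F_{t+1}\le L$, we have
$$\log F_t\ge\log F_{t+1}+\log R_t-\Lambda\mathbf 1\{F_t=L\}.$$
Sum over $t$. Using $\log F_0\le F_0-1$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get pointwise
$$\frac\epsilon4f-\frac{\epsilon^2}{16}\le F_0-1-\sum_t\log R_t+\Lambda\sum_t\mathbf 1\{F_t=L\}.$$
Apply $\langle K_0,\cdot\rangle_0$. The negative part and the mass error of $K_0$ cost $O(L\tau)$. Checks (a) and (b) transfer Lemma 2 and (6) to cut $0$. With (5), this gives
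$$\frac\epsilon4\langle K_0,f\rangle_0\le\frac\epsilon4\mathbb E_\pi f+\frac{\epsilon^2}{16}+O(T\Lambda\delta).$$
The last term is $O(n^{-3}\log n)$, which is at most $\epsilon^2/16$ for large $n$. $\square$

**Number of rounds.** Suppose that every proposal has $\mathbb E_Pf-\mathbb E_\pi f\ge\epsilon$. Consider the potential
$$\Psi=\sum_{t=0}^T\Big(\tfrac14\|\Gamma_t\|_4^4-\mathbb E_P\Gamma_t\Big),$$
which starts at zero.

The kernel $P(uv)/(\mu_t(u)\nu_t(v))$ has rank at most $S$. Its operator norm is at most $C$, because Cauchy–Schwarz and $P\le C\beta$ give
$$|\mathbb E_P[g(u)h(v)]|\le C\|g\|_{L^2(\mu_t)}\|h\|_{L^2(\nu_t)} .$$
So its nuclear norm is at most $SC\le n^2$, and $\mathbb E_P\Gamma_t\le n^2\|\Gamma_t\|_4$. Each term of $\Psi$ is therefore at least $-n^3$, and $\Psi\ge-2n^4$. If $\Psi\le0$, each term is at most $n^4$, which forces $\|\Gamma_t\|_4\le2n$.

Assume $\Psi\le0$ at the start of a round. The round adds $\eta h_t$ to at most two critics, with $|h_t|\le1$. In every case,
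$$\sum_t\big(\langle K_t,h_t\rangle_t-\mathbb E_Ph_t\big)\le-\tau/2 .$$
In step 1 this holds because $P$ is a probability measure. In step 3 the two $\mathbb E_P$ terms cancel. In step 4 it follows from Lemma 3 and our supposition. Replacing $K_t$ by $K_t^\circ$ leaves a bound of $-\tau/4$.

Expanding the trace and applying Hölder's inequality for Schatten norms, with $\|h_t\|_4\le1$, gives
$$\tfrac14\|\Gamma_t+\eta h_t\|_4^4\le\tfrac14\|\Gamma_t\|_4^4+\eta\langle K_t^\circ,h_t\rangle_t+7n^2\eta^2 .$$
So $\Psi$ falls by at least $\eta\tau/4-14n^2\eta^2\ge\eta\tau/5$. By induction, after $N$ rounds $\Psi\le-n^5/5$. This contradicts $\Psi\ge-2n^4$.

**Running time.** Kernels are built from critics, and critics from earlier kernels. We must check that evaluating them does not branch exponentially.

For round $i$, define the *prefix features* $\phi^i_t(u)=(\Gamma_t(uv_j))_j$ and *suffix features* $\psi^i_t(v)=(\Gamma_t(u_jv))_j$, using that round's critics and samples. Call a function of $x$ *$t$-local* if it can be computed in a fixed polynomial time from:

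- the string $x$, stored data, and calls to the discriminators;
- the features $\phi^i_{t'}(x_{\le t'})$ with $t'\le t$ and $\psi^i_{t'}(x_{>t'})$ with $t'\ge t$, for the rounds so far.

Every function added to $\Gamma_t$ is $t$-local. The sign test uses only $\phi_t$ and $\psi_t$. Student states are computed from stored data. The functions $R_t$ and $F_t$ use no prefix features, and use suffix features only at cuts after $t$, so they are $t'$-local for every $t'\le t+1$. A test in (c) uses $\phi_t(x_{\le t})$ and suffix features at cuts after $t$, so it is both $t$-local and $(t+1)$-local.

When the samples $u_j,v_j$ are drawn, store the earlier features of all prefixes of $u_j$ and all suffixes of $v_j$. By locality, $\phi_t^i(u)$ then needs only stored numbers and earlier features of prefixes of $u$. Likewise, $\psi_t^i(v)$ needs only stored numbers and earlier features of suffixes of $v$. For any string, all $O(NTJ)$ features can thus be tabulated in round order, each by evaluating at most $N$ local functions. This takes polynomial time and completes the proof. $\square$

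### A.2 Theorem 2

**The proposal.** Let $\beta(a\mid s)$ be proportional to $\pi^\star(a\mid s)$ on the nucleus and to $D(1-m(s))/V$ on the tail. These weights dominate $\pi^\star(a\mid s)$, and their sum is at most $1+D(1-m(s))\le m(s)^{-D}$. Hence $P\le e^{D\kappa}\beta$, and $\beta$ can be sampled with top-$p$ queries. If samples from $P$ are available, take $\beta=P$ instead.

**The discriminator.** For $s=x_{\le t}$, define
$$\omega(s)=e^{-\kappa}\prod_{i\le t}\frac{\mathbf 1\{x_i\in\mathcal A(x_{<i})\}}{m(x_{<i})}\in[0,1].$$
Then $P(s)\omega(s)=e^{-\kappa}P_p(s)$. Given a student $\pi$ and vectors $y_s\in[-1,1]^{\mathcal V}$, put
$$f(x)=\frac1{2T}\sum_{t=1}^T\omega(x_{<t})\Big(y_{x_{<t}}(x_t)-\mathbb E_{a\sim\pi(\cdot\mid x_{<t})}\,y_{x_{<t}}(a)\Big).$$
We have $|f|\le1$ and $\mathbb E_\pi f=0$, while
$$\mathbb E_Pf=\frac{e^{-\kappa}}{2T}\,\mathbb E_{P_p}\sum_tG(x_{<t}),\qquad G(s)=\sum_ay_s(a)\big(\pi^\star(a\mid s)-\pi(a\mid s)\big).$$
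The vectors chosen below depend only on $\pi$ and the query answer at $s$, so $f$ can be evaluated. Apply Theorem 1 with accuracy $\epsilon\Delta e^{-\kappa}/(16T)$, taking $\Delta=1$ in part 1. Some proposal then satisfies
$$\mathbb E_{P_p}\sum_tG(x_{<t})\le\epsilon\Delta/8. \tag{7}$$

Let $\mathrm{err}(s)$ be the total variation distance between the next-token law of $P_p$ and that of the decoded student. Let $\mathrm{Err}=\mathbb E_{P_p}\sum_t\mathrm{err}(x_{<t})$. By stepwise coupling, $\mathrm{Err}$ bounds the total variation distance between the sequence laws. Write
$$d(s)=\sum_{a\in\mathcal A(s)}|\pi^\star(a\mid s)-\pi(a\mid s)| .$$
Renormalizing both policies on $\mathcal A(s)$ gives next-token laws at distance at most $d(s)/m(s)\le2d(s)$.

**Part 1.** Let $y_s(a)$ be the sign of $\pi^\star(a\mid s)-\pi(a\mid s)$ on the nucleus, and zero elsewhere. Then $G=d$, and (7) gives $\mathrm{Err}\le\epsilon/4$.

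**Part 2.** Use the same $y_s$ with one change. If some tail token $a$ has $\pi(a\mid s)>\underline\pi(s)-\Delta/2$, choose one such token by a fixed rule and set $y_s(a)=-1$.

Suppose $s$ has margin $\Delta$. Then $G(s)\ge d(s)$. If a tail token was chosen, or if $d(s)>\Delta/4$, then $G(s)\ge\Delta/4$. Otherwise the student ranks every token of $\mathcal A(s)$ above every tail token. It also gives $\mathcal A(s)$ mass at least $p$, and every proper subset mass less than $p$. Its own nucleus is then $\mathcal A(s)$, and $\mathrm{err}(s)\le2d(s)$. In all cases $\mathrm{err}(s)\le4G(s)/\Delta$.

Suppose $s$ does not have margin $\Delta$. Tail tokens still have teacher probability at most $\underline\pi(s)$, so $G(s)\ge-\Delta/2$. Hence $\mathrm{err}(s)\le1\le4G(s)/\Delta+3$.

By (7), $\mathrm{Err}\le3b_\Delta+\epsilon/2$.

**Selection.** In either part, $\mathrm{Err}$ can be estimated to accuracy $\epsilon/4$ for every proposal, by sampling $P_p$ and making top-$p$ queries. Return the proposal with the smallest estimate. $\square$

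### A.3 Corollary 3

Top-$p$ queries let us sample and evaluate $P_p$. Apply Theorem 1 with $\beta=P_p$, accuracy $\epsilon/2$ and $f=\mathbf 1\{P_p(x)>\pi(x)\}$. For the best comparator $P'$,
$$\mathbb E_{P'}f-\mathbb E_\pi f\ge\mathrm{TV}(\pi,P_p)-\mathrm{opt}.$$
So some proposal has $\mathrm{TV}(\pi,P_p)\le\mathrm{opt}+\epsilon/2$. Estimate $\mathrm{TV}(\pi,P_p)=\mathbb E_{P_p}(1-\pi/P_p)_+$ to accuracy $\epsilon/4$ for every proposal, and return the best. $\square$

### A.4 Theorem 4

Notation in this proof is independent of Appendix A.1. Let $n=2^b$ be large, and put $d=c+2$ and $q=1-p$.

**A pseudorandom function.** Split the output of $G$ into $n$ blocks $G_y\in\{0,1\}^n$, indexed by $y\in\{0,1\}^b$. For a uniform key $z$, let $h_z(y_1,\dots,y_d)$ be the first bit of
$$G_{y_1}(G_{y_2}(\cdots G_{y_d}(z)\cdots)).$$
Since $d$ is constant, this tree has polynomially many nodes. Replacing its applications of $G$ by uniform strings, one at a time from the root, shows that the whole table of $h_z$ is pseudorandom (Goldreich et al., 1986).

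The value $h_z(y)$ is determined by at most $k^d$ bits of $z$ and the gates on the paths leading to them. One path can be traced by reading $y_1,\dots,y_d$ in order, while remembering one wire index and the current block. Hence a time-dependent automaton with $O(n^2)$ states computes $h_z(y)$ from $k^d$ consecutive copies of $y$. Its input consists of $\ell=dk^d$ blocks.

**The teacher.** The vocabulary is $\{0,1,\#\}$. A sequence has $\ell$ blocks of $b$ bits, each followed by a *pause* of $E=\lceil14q^{-1}\log n\rceil$ tokens. One *answer* token ends the sequence. Thus $T=\ell(b+E)+1\le n^2$, and
$$T\log(1/p)\le2qT=O(\ell\log n).$$
This defines $c'$. The first $d$ blocks form the *seed*. For $j>d$, let $\sigma(j)\in\{1,\dots,d\}$ be congruent to $j$ modulo $d$.

The teacher is a mixture. By default, a component emits uniform bits in blocks and $\#$ elsewhere. A component *fades* in a pause if it emits each token there independently, $\#$ with probability $1-q/2$ and $0$ otherwise. A pause of all $\#$ then has likelihood $\rho=(1-q/2)^E\le n^{-7}$. Put $M=n^2$. The components are as follows, with $d<j\le\ell$.

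| Component | Unnormalized weight | Departure from the default |
|---|---|---|
| Writer $j$ | $M^{\ell-j+2}$ | Copies block $\sigma(j)$ into block $j$, and fades in pauses $j,\dots,\ell$. |
| Guard $j$ | $M$ | Fades in pause $\ell$ if blocks $j$ and $\sigma(j)$ agree. |
| Answerer | $1$ | Answers with the automaton's output bit with probability $2/3$, and with the other bit otherwise. |

This is an HMM with $O(n^2)\le n^3$ states. At prefixes of probability zero, let the teacher emit $\#$.

**Its top-$p$ policy.** Call a prefix *legal* if its pauses contain only $\#$, its blocks contain only bits, and all copies are correct so far. We compute the nuclei at legal prefixes. We divide each component's likelihood by that of the default behavior.

- In the seed blocks, every component emits uniform bits. The nucleus is $\{0,1\}$.
- In a pause, $\#$ has probability at least $1-q/2$. It is the only token in the nucleus.
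- In block $j>d$, writer $j$ has weight at least $M^{\ell-j+2}$. An earlier writer $i$ has weight $M^{\ell-i+2}n\rho^{j-i}\le M^{\ell-j+1}$, and every other component obeys the same bound. The correct bit therefore has probability at least $1-2\ell/M\ge1-q/2$. It is the only token in the nucleus.
- At the answer, writer $i$ has weight $M^{\ell-i+2}n\rho^{\ell-i+1}\le1/M$, and each guard has weight $M\rho\le1/M$. The answerer has posterior at least $1-q/2$. Since $p\ge3/4$, the nucleus is $\{0,1\}$.

In each case the state has margin $q/4$. So $P_p$ draws a uniform seed $y$, writes its legal transcript, and answers $h_z(y)$ with probability $2/3$.

**What the learner can see.** The key affects only the distribution of the answer token. The posterior over components before that token does not depend on the key.

Consider an illegal prefix of length $T-1$. If it has $\#$ in a block or a bit in a pause, the answerer has likelihood zero and the teacher emits $\#$. Otherwise some copy is wrong. The corresponding guard has not faded and has $M$ times the answerer's weight. Then $\#$ has probability at least $1-1/M>p$. The query returns only $\#$ and its probability, which does not depend on the key.

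Thus every query can be answered from at most one entry of the table of $h_z$, and the sets $\mathcal A(s)$ need none. The answerer has prior probability at most $n^{-2d}$. So $n^c$ samples from $P$ can be simulated, to total variation error $1/n$, by leaving it out of the mixture.

**The distinguisher.** Suppose a learner as in the theorem exists. Given a table $h$, simulate the learner as above and draw one sequence from its student. Accept if the sequence is legal up to the answer, the table entry of its seed $y$ was not used in the simulation, and its answer equals $h(y)$.

If $h$ is uniformly random, the unused entry is independent of the sequence, so we accept with probability at most $1/2$. If $h=h_z$, at most $n^c$ of the $n^{c+2}$ seeds were used. The accepting event then has $P_p$-probability at least $2/3-1/n$, and we accept with probability at least
$$0.9\,\big(2/3-1/n-0.05\big)-1/n>0.55$$
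for large $n$. The distinguisher has polynomial size, which contradicts Assumption 1. $\square$
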